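\documentclass[preprint]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\begin{frontmatter}
\title{Achieving Envy-freeness and Equitability with Payments\\ by Merging Bundles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Aziz proved that, for superadditive valuations of any sign, every allocation can be converted in polynomial time, with no loss of welfare, into one that payments make envy-free and equitable. We give a simpler proof. Merge two bundles as long as some two have the same highest bidder, and only then hand the bundles out. This removes the termination analysis of the earlier proof. For $n$ agents the method asks fewer than $2n^2$ value queries, which for $n\geq 2$ is within a factor of two of the best possible for a deterministic algorithm on this class of valuations.
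\end{abstract}
\end{frontmatter}

\section{Introduction}

Indivisible tasks often cannot be shared so that nobody envies anybody else, or so that everybody is equally well off. Money can repair both defects, but usually only after the allocation has been changed. Can a suitable change be found quickly and without sacrificing welfare?

The main theorem of Aziz~\cite[Theorems~3 and~4]{Aziz} says that it can whenever valuations are superadditive.\footnote{Statement numbers and comparisons refer to the arXiv version of~\cite{Aziz}.} Values may be positive or negative, and the payments may be required either to sum to zero or to be subsidies.

\paragraph{Contributions}
We give a simpler proof of this theorem in its full generality (Theorem~\ref{th:main}).

The earlier proof passes bundles from agent to agent until no transfer raises welfare. Its main task is to show that this process stops in polynomial time. For that it separates two kinds of transfer, bounds the first kind by counting empty-handed agents, bounds the second by showing that a bundle cannot return to a former owner, and multiplies the bounds.

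Our observation is that the bundles need no owners until the end. We merge two bundles whenever they have the same highest bidder. There is then only one kind of step, and each step removes a bundle, so there are at most $n-1$ steps for $n$ agents. The welfare guarantee is a single application of superadditivity. The intermediate notion of transfer-stability is not used.

The bound on value queries also drops, from the $O(n^4)$ stated in~\cite{Aziz} to $n(2n-1)$. A separate short argument shows that deterministic algorithms need $n^2$ queries when $n\geq2$ and values may have either sign.

For completeness, we also prove Aziz's sufficient condition for superadditive valuations and his characterization for additive ones (Corollary~\ref{cor:char}). These rest on a known two-line criterion, and we claim no new idea for them.

\section{Related Work}

Envy-freeness with money has been studied by Haake et al.~\cite{HRS}, Chevaleyre et al.~\cite{CEM}, and Halpern and Shah~\cite{HS}, among others. For additive valuations, Willson~\cite{Willson} showed that a Pareto optimal outcome with equal utilities is envy-free. The balanced payments that we use are those of~\cite{Aziz}, where they are credited to Knaster~\cite{Knaster}.

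Aziz~\cite[Theorem~2]{Aziz} used a case analysis to determine which allocations can be made both envy-free and equitable under additive valuations. Wang and Wei~\cite[Theorem~2]{WW} later gave a short proof of a criterion that needs no additivity: each bundle must belong to an agent who values it most. Lemma~\ref{lem:pay} is their criterion, with the two directions proved together. The simplest earlier route to the main theorem that we know is this criterion combined with the transfer process of~\cite[Lemma~4]{Aziz}. It is the transfer process and its analysis that we replace.

Merging bundles under superadditivity is familiar from market pricing. Feldman and Lucier~\cite[Section~3.1]{FL} use it, with demand queries, to reach a stronger equilibrium condition. Their bundles have owners throughout, and they bound the number of steps by $n^2$ with the same two-level count as Aziz. Cohen-Addad et al.~\cite[Section~5.2]{CEFF} also rebundle items for superadditive agents, starting from an optimal allocation. We have not seen the merging rule below, with ownership postponed, in earlier work.

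\section{Setup}

Let $N$ be a set of $n$ agents and $T$ a set of $m$ tasks. Agent $i$ has a valuation $v_i:2^T\to\mathbb{R}$ with $v_i(\emptyset)=0$. It is \emph{superadditive} if $v_i(A\cup B)\geq v_i(A)+v_i(B)$ for all disjoint $A,B\subseteq T$, and \emph{additive} if equality always holds. We assume nothing about signs or monotonicity. As in~\cite{Aziz}, algorithms have a value oracle: one \emph{value query} returns $v_i(S)$ for one agent $i$ and one bundle $S$.

An \emph{allocation} $X=(X_1,\dots,X_n)$ divides $T$ into $n$ disjoint, possibly empty, bundles. Its \emph{social welfare} is $SW(X)=\sum_i v_i(X_i)$. An \emph{outcome} $(X,p)$ also charges each agent $i$ a payment $p_i\in\mathbb{R}$. The payments are \emph{balanced} if $\sum_i p_i=0$, and they are \emph{subsidies} if every $p_i\leq0$. The outcome is \emph{envy-free} if
\[
v_i(X_i)-p_i\geq v_i(X_j)-p_j\qquad\text{for all } i,j\in N,
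\]
and \emph{equitable} if the utility $v_i(X_i)-p_i$ is the same for all $i$. An allocation is \emph{EFEQ-convertible} if some payment vector gives it both properties.

For a bundle $S$, write $w(S)=\max_i v_i(S)$. An agent attaining this maximum is a \emph{highest bidder} for $S$, and $h(S)$ denotes the one with the smallest index. Every agent is a highest bidder for the empty bundle.

\section{A necessary and sufficient condition for fairness}

Given any allocation $X$ and any real number $c$, the payments
\begin{equation}\label{eq:pay}
p_i=v_i(X_i)-c
\end{equation}
leave every agent with utility $c$, so the outcome is equitable. They are balanced for $c=SW(X)/n$, and they are subsidies for $c=\max_i v_i(X_i)$. Only envy remains to be considered.

\begin{lemma}[Wang and Wei~\cite{WW}]\label{lem:pay}
For arbitrary valuations, an equitable outcome $(X,p)$ is envy-free if and only if every agent $j$ is a highest bidder for $X_j$.
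\end{lemma}

\begin{proof}
By equitability, the left side of $v_i(X_i)-p_i\geq v_i(X_j)-p_j$ equals $v_j(X_j)-p_j$. So this inequality says exactly that $v_j(X_j)\geq v_i(X_j)$.
\end{proof}

Aziz calls $X$ \emph{transfer-stable} if $v_i(X_i\cup X_j)\leq v_i(X_i)+v_j(X_j)$ for all distinct $i,j$. His two results on this notion follow at once, although the main theorem will not need them.

\begin{corollary}[{Aziz~\cite[Lemma~2 and Theorem~2]{Aziz}}]\label{cor:char}
For superadditive valuations, the payments~\eqref{eq:pay} make every transfer-stable allocation envy-free and equitable. For additive valuations, the EFEQ-convertible allocations are exactly the transfer-stable ones.
\end{corollary}

\begin{proof}
Transfer-stability says that $v_j(X_j)\geq v_i(X_i\cup X_j)-v_i(X_i)$ for all $i\neq j$. The right side is at least $v_i(X_j)$ under superadditivity, and equal to it under additivity. Apply Lemma~\ref{lem:pay}.
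\end{proof}

\section{An algorithm to achieve fairness by merging}

Lemma~\ref{lem:pay} tells us to give each bundle to its highest bidder. The only obstacle is that one agent may win two bundles. Algorithm~\ref{algo} then merges the two and asks for bids on their union.

\begin{algorithm}[ht]
\caption{Merge, then assign}\label{algo}
\begin{algorithmic}[1]
\REQUIRE An allocation $Y$.
\STATE Let $\mathcal{P}$ be the set of nonempty bundles of $Y$.
\WHILE{there are distinct $A,B\in\mathcal{P}$ with $h(A)=h(B)$}
\STATE Replace $A$ and $B$ in $\mathcal{P}$ by $A\cup B$.
\ENDWHILE
\RETURN the allocation $X$ that gives each $S\in\mathcal{P}$ to $h(S)$, and $\emptyset$ to all other agents.
\end{algorithmic}
\end{algorithm}

\begin{theorem}[{Aziz~\cite[Theorems~3 and~4]{Aziz}, with a sharper query bound}]\label{th:main}
Let the valuations be superadditive, and let $Y$ be any allocation. In polynomial time, and with at most $n(2n-1)$ value queries, one can compute an outcome $(X,p)$ such that
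\begin{enumerate}
\item[(i)] $(X,p)$ is envy-free and equitable,
\item[(ii)] $SW(X)\geq SW(Y)$, and
\item[(iii)] the payments are balanced or, if preferred, are subsidies.
\end{enumerate}
\end{theorem}

\begin{proof}
Run Algorithm~\ref{algo}. Each merge reduces $|\mathcal{P}|$, so there are at most $n-1$ merges. At the end, different bundles of $\mathcal{P}$ go to different agents, so every agent $j$ is a highest bidder for $X_j$. The payments~\eqref{eq:pay} and Lemma~\ref{lem:pay} give (i) and (iii).

The sum $\sum_{S\in\mathcal{P}}w(S)$ is at least $SW(Y)$ at the start and equals $SW(X)$ at the end. No merge lowers it, because $h(A)=h(B)=i$ implies
\begin{equation}\label{eq:merge}
w(A\cup B)\geq v_i(A\cup B)\geq v_i(A)+v_i(B)=w(A)+w(B).
\end{equation}
This gives (ii).

At most $2n-1$ bundles ever appear, and we query each agent once about each. The remaining work is to compare these values, form at most $n-1$ unions, and evaluate~\eqref{eq:pay}.
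\end{proof}

This completes the proof of the main theorem. The next example shows why it helps to postpone ownership: the agent who causes a merge need not receive the result.

\begin{example}
Take three agents and three tasks, with $Y_i=\{t_i\}$. Agents $1$ and $3$ are additive, with task values $(2,2,0)$ and $(0,0,1)$. Agent $2$ has value $5$ for any bundle containing both $t_1$ and $t_2$, and value $0$ otherwise. Agent $1$ bids highest for both $\{t_1\}$ and $\{t_2\}$, so these are merged. Agent $2$ then outbids her for the union, and the result is $X=(\emptyset,\{t_1,t_2\},\{t_3\})$. Welfare rises from $3$ to $6$, and the balanced payments $(-2,3,-1)$ give everyone utility $2$.
\end{example}

Aziz's algorithm has two features that are not part of the statement of his theorem. It proceeds by bilateral deals, whereas ours collects bids from all agents. Its output is also transfer-stable~\cite[Lemma~4]{Aziz}. The second feature can be recovered by merging more often.

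\begin{corollary}
For superadditive valuations, the allocation in Theorem~\ref{th:main} can also be made transfer-stable, in polynomial time, if $O(n^3)$ value queries are allowed.
\end{corollary}

\begin{proof}
Change the loop test to $w(A\cup B)\geq w(A)+w(B)$. No merge lowers $\sum_{S\in\mathcal{P}}w(S)$, and by~\eqref{eq:merge} the final bundles still go to different agents. So (i)--(iii) hold as before. For $i\neq j$ we have
\[
v_i(X_i\cup X_j)\leq w(X_i\cup X_j)\leq w(X_i)+w(X_j)=v_i(X_i)+v_j(X_j).
\]
The middle inequality is trivial if either bundle is empty, and otherwise holds because the loop has stopped. We need $w$ only on the at most $2n-1$ bundles that appear and on their pairwise unions, at $n$ queries each.
\end{proof}

\section{Minimal queries to achieve fairness}

The simplicity of Algorithm~\ref{algo} costs at most a factor of two in queries.

\begin{theorem}
Let $m=n\geq2$. Any deterministic algorithm that achieves (i) and (ii) of Theorem~\ref{th:main} for all additive valuations, with values of either sign, makes at least $n^2$ value queries in the worst case.
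\end{theorem}

\begin{proof}
Let $Y_i=\{t_i\}$, and let each agent $i$ value $t_i$ at $1$ and every other task at $0$. Then $Y$ is the unique welfare maximizer, so the algorithm returns $X=Y$.

Suppose that it makes fewer than $n^2$ queries. Some agent $i$ is asked about fewer than $n$ bundles. Additive functions on $T$ form a vector space of dimension $n$, so some nonzero additive function $d$ vanishes on all these bundles. For any real $\lambda$, replacing $v_i$ by $v_i+\lambda d$ changes no answer, and the algorithm still returns $Y$.

Pick $j$ with $d(\{t_j\})\neq0$. Choose $\lambda$ so that agent $i$ now values $t_j$ at $2$ if $j\neq i$, and at $-1$ if $j=i$. Agent $j$ is then not a highest bidder for $Y_j$, so by Lemma~\ref{lem:pay} the output violates (i).
\end{proof}

\section{Conclusions}

For superadditive valuations, envy-freeness and equitability without loss of welfare come from two facts. Under equal utilities, there is no envy exactly when each bundle is held by a highest bidder. Two bundles with the same highest bidder can be merged without lowering the sum of the highest bids.

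The proof of Theorem~\ref{th:main} uses superadditivity only in~\eqref{eq:merge}. For arbitrary valuations, Algorithm~\ref{algo} therefore still returns an EFEQ-convertible allocation after at most $n-1$ merges, but welfare may fall. A natural next step is to bound this loss for other classes of valuations.

\end{document}
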